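\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Rset}{\mathbb{R}}

\title{\Large A sharp lower bound on the order of Lipschitz observers for constrained linear systems without persistent excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a time-varying linear system in $\Rset^n$ whose state stays on a manifold of codimension $e<n$. We assume that no open piece of the manifold lies in a hyperplane, and that distinct trajectories do not converge to each other. We prove that an observer with locally Lipschitz dynamics, which converges for every time-varying output row making the system observable on a given interval, has at least $n(n+3)/2-e(e+1)/2$ states. A reduced Kalman information filter attains this bound when the manifold lies on $e(e+1)/2$ independent quadrics, in particular when there is no constraint or a single quadratic one. For rotation matrices it is within one state of the bound. Weaker bounds are obtained for estimation with finite accuracy under a known observability margin, and for a family of unstable polynomial plants under uniform observability.
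\end{abstract}

\section{Introduction}
Many navigation problems become linear once the state is described by more coordinates than it has degrees of freedom. In the quadrotor observer of Martin and Sarras~\cite{MS}, roll and pitch are replaced by the three components of a unit vector, and the model is then linear apart from one quadratic equation. Feeding back that equation gives a large domain of convergence, at a cost well below that of an Extended Kalman Filter (EKF). The general problem singled out in~\cite{MS} is the observation of a time-varying linear system whose state obeys a nonlinear constraint.

The usual general solution is a Kalman-like filter in the ambient space, possibly followed by an optimization over the constraint~\cite{Batista,Theodosis,Groups}. Persistent excitation is not needed for linear systems: observability on one interval is enough, if matrix-valued auxiliary states are allowed~\cite{Wang,Ortega,Algebraic}. The drawback is size. With $n$ coordinates and $d$ degrees of freedom, the ambient filter has $n(n+3)/2$ states and the EKF has $d(d+3)/2$. For a rotation matrix these numbers are $54$ and $9$. It is natural to ask how many states a well-designed nonlinear observer could save by using the constraint.

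Most results on observer order concern time-invariant plants. Minimal linear observers are studied for instance in~\cite{Fernando}, and autonomous nonlinear plants admit, under a distinguishability assumption, observers of order linear in~$d$~\cite{AP}. For data revealed on line, the closest lower bounds known to us count smooth messages exchanged between processors~\cite{Abelson,LT}, or bits of memory: one-pass linear regression needs $\Omega(n^2)$ bits~\cite{DKS}. They give neither the exact order of an observer nor the effect of a constraint.

In this paper we study observers with locally Lipschitz dynamics that must converge for every output row making the system observable on a given interval. For a constraint with no open piece in a hyperplane, and a plant whose trajectories do not converge to each other, we show that the order is at least
\begin{equation}\label{eq:Nstar}
\begin{split}
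N_*&:=\frac{n(n+3)}2-\frac{e(e+1)}2\\
&\phantom{:}=(d+1)n-\frac{d(d-1)}2,\qquad e:=n-d.
\end{split}
\end{equation}
Without a constraint, the Kalman information filter is therefore exactly minimal, although the data are noiseless and only convergence is required. One quadratic constraint saves exactly one state. A rotation matrix needs $33$ or $34$ states. In general the order is at least proportional to~$dn$, so the redundant coordinates must be paid for even by an observer that evolves on a manifold.

The set of states compatible with the past data is described by at most $(n+1)^2/4$ numbers, so counting these sets cannot give~\eqref{eq:Nstar}. The new ingredient is a sequence of measurements, each much fainter than the previous one. A faint measurement cannot erase what the observer already holds, yet it must be recorded. The observer is thus forced to hold a whole chain of affine subspaces, together with one weight for each of them.

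Section~\ref{sec:models} defines the plants and the observers. Section~\ref{sec:main} proves the bound and gives the observer that can attain it. Section~\ref{sec:margins} examines what remains of it under stronger observability assumptions, and section~\ref{sec:examples} evaluates it on standard constraints.

\section{Models}\label{sec:models}

\subsection{A linear system with a constraint}
The plant is
\begin{equation}\label{eq:plant}
\dot x=A(t)x+b(t),\quad y=C(t)x,\quad x(t)\in M\subset\Rset^n,
\end{equation}
where $A,b,C$ are continuous and $y$ is scalar. The functions $A,b$ are fixed, whereas the row $C(t)$ becomes known only at time~$t$. We write $X_t$ for the affine map $x(0)\mapsto x(t)$ and $\Phi(t)$ for its linear part. Three assumptions are used.
\begin{itemize}
\item[(A1)] $M$ is a smooth submanifold of dimension $d\ge1$, and no nonempty open subset of $M$ lies in an affine hyperplane.
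\item[(A2)] $X_t(M)=M$ for all $t\ge0$.
\item[(A3)] For distinct $\xi,\xi'\in M$, the difference $X_t(\xi)-X_t(\xi')$ does not tend to zero.
\end{itemize}
Assumption (A1) says that no coordinate is, even locally, an affine function of the others. It holds for every connected analytic manifold not contained in a hyperplane. Assumption (A3) excludes errors that die out without any measurement.

All three hold for the inertial equations underlying~\cite{MS},
\begin{equation}\label{eq:ins}
\dot v=-\omega\times v+g\eta+a,\qquad \dot\eta=-\omega\times\eta,
\end{equation}
on $M=\Rset^3\times\mathbb S^2$, where $\omega$ and $a$ are the gyro and accelerometer readings. Indeed the distance between two solutions $\eta$ is constant, and when it is zero the distance between the velocities is constant.

A \emph{run} is a choice of $x(0)\in M$ and of the function~$C$. Fix $T>0$. The run is \emph{observable} if the Gramian
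\[
W:=\int_0^T\Phi(t)^\top C(t)^\top C(t)\Phi(t)\,dt
\]
is positive definite. Nothing is assumed about the excitation after time~$T$.

\subsection{Observers}
An \emph{observer of order} $N$ is a system
\begin{equation}\label{eq:obs}
\dot z=F(t,z,C,y),\quad z(0)=z_0,\quad \hat x=H(t,z,C,y),
\end{equation}
on a smooth manifold $Z$ of dimension~$N$, which we regard as a submanifold of some~$\Rset^\kappa$. The field $F$ is continuous, and locally Lipschitz in~$z$. The observer is called \emph{Lipschitz} if $F$ is locally Lipschitz in $(z,C,y)$. Lipschitz constants are understood to be locally uniform in~$t$. The observer is \emph{convergent} if, on every observable run, $z(t)$ exists for all $t\ge0$ and $\hat x(t)-x(t)\to0$.

The map $H$ is arbitrary, time is available at no cost, and $F,H$ may depend on the whole functions $A,b$. Only one initial condition $z_0$ has to work, and neither stability nor a rate is required. Some regularity of the dynamics is necessary for the order to have a meaning, since discontinuous resets could pack several numbers into the digits of one.

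\section{A minimal observer}\label{sec:main}
Let $\mathcal P$ be the space of polynomials of degree at most two on $\Rset^n$, let $\mathcal I$ be the subspace of those vanishing on~$M$, and set $\nu:=\dim\mathcal I$. Consider the system
\begin{align}
\dot J(\xi)&=-\nabla J(\xi)\cdot(A\xi+b)+(C\xi-y)^2,\label{eq:J}\\
\hat x&\in\argmin_{\xi\in M}J(\xi),\label{eq:xhat}
\end{align}
started from $J=0$, with $\hat x$ arbitrary if there is no minimizer. The state $J\in\mathcal P$ is taken modulo $\mathcal I$ and modulo constants. For $M=\Rset^n$, this is the Kalman filter in information form, with no process noise and no prior information.

\begin{proposition}\label{prop:main}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] Every convergent Lipschitz observer has order $N\ge N_*$.
\item[(ii)] The system \eqref{eq:J}--\eqref{eq:xhat} is a convergent Lipschitz observer of order $n(n+3)/2-\nu$. It gives $\hat x(t)=x(t)$ as soon as $x(0)$ is the only point of $M$ compatible with the data on~$[0,t]$.
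\end{itemize}
In particular, if $\nu=e(e+1)/2$, the least order of a convergent Lipschitz observer is exactly~$N_*$.
\end{proposition}

\begin{remark}
Part (i) asks for convergence only when the linear system is observable without the help of the constraint. The observer in (ii) also converges when the constraint is needed to determine the state, as in~\cite{MS}. Both bounds therefore hold for either notion of observability.
\end{remark}

We first describe the runs used in the proof. Divide $[0,T]$ into $2n$ equal slots, and choose a nonzero smooth function $\psi_j$ supported inside slot~$j$. To \emph{play} an affine function $\ell$ in slot $j$ is to supply there the data $(C,y)$ defined by
\begin{equation}\label{eq:play}
C(t)X_t(\xi)-y(t)=\psi_j(t)\ell(\xi)\quad\text{for all }\xi\in\Rset^n.
\end{equation}
These data depend linearly on~$\ell$, and they are produced by every initial state at which $\ell$ vanishes. After time $T$ we set $C=0$ and $y=0$. A run that plays $\ell_1,\dots,\ell_{2n}$ has
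\[
W=\sum_j\|\psi_j\|_{L^2}^2\nabla\ell_j\nabla\ell_j^\top.
\]
It is thus observable exactly when $x(0)$ is the only common zero of the~$\ell_j$.

A \emph{word} is a list $w=(\ell_1,\dots,\ell_n)$ played in the first $n$ slots. Shorter lists are padded with zeros. Its \emph{flat} $L(w)$ is the set of common zeros of its entries. The word is \emph{regular of rank} $k$ if $L(w)$ has dimension $n-k$ and is the affine hull of $L(w)\cap M$.

Fix a convergent Lipschitz observer, and let $f(w):=z(T/2)$ be its state after the word~$w$. If $L(w)$ meets $M$, the last $n$ slots can be used to complete $w$ into an observable run, so $f(w)$ exists. By the standard theorem on dependence on parameters, $f$ is defined and locally Lipschitz on an open set containing all such words.

\begin{lemma}\label{lem:sep}
If $w,w'$ are regular of the same rank and $f(w)=f(w')$, then $L(w)=L(w')$.
\end{lemma}

\begin{proof}
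Otherwise neither flat contains the other. By regularity there are points $\xi\in L(w)\cap M$ outside $L(w')$ and $\xi'\in L(w')\cap M$ outside $L(w)$. After either word, play the same $n-1$ equations of the line through $\xi$ and~$\xi'$. This line meets $L(w)$ only at $\xi$, and $L(w')$ only at~$\xi'$. We obtain two observable runs, issued from $\xi$ and~$\xi'$. They have the same observer state at $T/2$ and the same data afterwards, hence the same estimate. By (A3), this estimate cannot converge to both trajectories.
\end{proof}

The next lemma adds one dimension at a time. A map is said to be \emph{immersive} at a point if it is differentiable there with an injective derivative.

\begin{lemma}\label{lem:rank}
Let $O\subset\Rset^m$ be open, $m\ge0$, and let $G:O\times(-s_0,s_0)\to\Rset^\kappa$ be locally Lipschitz. Suppose that $G(\cdot,0)$ is immersive at some point, and that
\[
G(O\times\{s\})\cap G(O\times\{-s\})=\emptyset\quad\text{for }0<s<s_0.
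\]
Then $G$ is immersive at some point $(p,s)$ with $s\ne0$.
\end{lemma}

\begin{proof}
After translations, $G(\cdot,0)$ is immersive at $0$ and $G(0,0)=0$. Let $\pi:\Rset^\kappa\to\Rset^m$ be a linear left inverse of its derivative. Choose $r>0$ such that $B:=[-r,r]^m\subset O$ and $|\pi G(p,0)-p|_\infty\le r/4$ on~$B$. Then choose $\sigma\in(0,s_0)$ such that
\[
|\pi G(p,s)-p|_\infty\le r/2\quad\text{on }B\times[-\sigma,\sigma].
\]
The compact sets $Y^\pm:=G(B\times\{\pm\sigma\})$ are at a distance $\gamma>0$ from each other. Set
\[
\rho:=\dist(\cdot,Y^-)-\dist(\cdot,Y^+),\qquad \Gamma:=(\pi,\rho)\circ G.
\]
The map $\Gamma:B\times[-\sigma,\sigma]\to\Rset^{m+1}$ is Lipschitz. It satisfies $\pm\Gamma_i\ge r/2$ on the faces $p_i=\pm r$, and $\pm\Gamma_{m+1}\ge\gamma$ on the faces $s=\pm\sigma$. By the Poincar\'e--Miranda theorem, its image contains a neighborhood of~$0$.

By the area formula~\cite{EG}, $\int|\det D\Gamma|$ is at least the volume of this image. Hence $\det D\Gamma\ne0$ on a set of positive measure. Since $G$ is differentiable almost everywhere by Rademacher's theorem, this set contains a point with $s\neq0$ at which $DG$ exists. As $(\pi,\rho)$ is Lipschitz, we have $\ker DG\subset\ker D\Gamma=\{0\}$ at that point.
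\end{proof}

We can now prove Proposition~\ref{prop:main}.

\begin{proof}
\emph{Step 1: coordinates.} Choose $a_0,\dots,a_e\in M$ such that, for each~$i$, the tangent space $T_{a_i}M$ and the $e$ vectors $a_j-a_i$, $j\ne i$, span~$\Rset^n$. For a given $i$ this condition is open in $M^{e+1}$. It is also dense: by (A1), the points $a_j$ can be moved in turn off the proper affine subspace spanned by $a_i+T_{a_i}M$ and the points already treated. The $e+1$ conditions can therefore be met together.

The affine hull of the $a_i$ has dimension $e$ and is transverse to $M$ at each~$a_i$. Take affine coordinates in which it reads $\xi_1=\dots=\xi_d=0$, and define
\[
h_k(\xi):=\xi_k+q_{k0}+\sum_{j=k+1}^nq_{kj}\xi_j,\qquad 1\le k\le d.
\]
By the implicit function theorem, there is $\delta>0$ with the following property. If all $|q_{kj}|<\delta$, the $e$-dimensional flat $h_1=\dots=h_d=0$ contains points $a_0(q),\dots,a_e(q)$ of~$M$, smooth in~$q$, whose projections on the last $e$ coordinates are affinely independent. Let $\lambda_0,\dots,\lambda_e$ be the affine functions of these $e$ coordinates such that $\lambda_i(a_j(q))$ equals $1$ for $i=j$ and $0$ otherwise. They are also smooth in~$q$.

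\emph{Step 2: two kinds of regular words.} Take nonzero weights $r_j$. For $1\le k\le d$, the word
\begin{equation}\label{eq:word1}
(r_1h_1,\dots,r_kh_k)
\end{equation}
is regular of rank~$k$. Indeed, as the constants $q_{j0}$ with $k<j\le d$ vary, the flats $h_1=\dots=h_d=0$ fill a relatively open subset of its flat, and each of them is spanned by points of~$M$. Moreover, \emph{the flat of \eqref{eq:word1} determines~$h_k$}. By triangularity, $h_k$ is the only affine function vanishing on this flat whose coefficients on $\xi_1,\dots,\xi_k$ are $0,\dots,0,1$.

For $d<k\le n$ and distinct indices $i_{d+1},\dots,i_k$, the word
\begin{equation}\label{eq:word2}
(r_1h_1,\dots,r_dh_d,\,r_{d+1}\lambda_{i_{d+1}},\dots,r_k\lambda_{i_k})
\end{equation}
is also regular of rank~$k$. Its flat is the affine hull of the $n-k+1$ points $a_i(q)$ whose indices are unused.

\emph{Step 3: the first $d$ slots.} Call \emph{family of rank $k$ and size~$m$} a smooth map $p\mapsto w(p)$, from an open set $O\subset\Rset^m$ to the words \eqref{eq:word1} or \eqref{eq:word2} of rank~$k$, such that $f\circ w$ is immersive at some point. In~\eqref{eq:word2} the indices are kept fixed. We start from the zero word, with $k=m=0$.

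Suppose a family of rank $k-1<d$ is given. Put in slot $k$ the function
\[
|s|\,\xi_k+s\,\delta/2,\qquad |s|<1.
\]
The resulting word is locally Lipschitz in $(p,s)$, and equals $w(p)$ when $s=0$. For $s\ne0$ it has the form \eqref{eq:word1}, with $q_{k0}=\pm\delta/2$ according to the sign of~$s$. Opposite signs thus give different flats, whatever the two values of~$p$. By Lemma~\ref{lem:sep} they give different values of~$f$, so Lemma~\ref{lem:rank} provides an immersive point with $s\ne0$. Restricting $s$ to the sign of that point, we obtain a family of rank $k$ and size $m+1$, on which $h_k$ is constant.

We now release the $n-k+1$ coefficients $q_{kj}$ of~$h_k$, one after the other. Add a new parameter~$s$, $|s|<\delta/2$, to a coefficient which is still constant on the family. Since the flat determines~$h_k$, the values $s$ and $-s$ give different flats for $s\ne0$, whatever the other parameters. Lemmas~\ref{lem:sep} and~\ref{lem:rank} again raise the size by one. Altogether, slot $k$ raises the size by $n-k+2$.

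\emph{Step 4: the next $e$ slots.} Suppose a family of rank $k-1$ is given, with $d<k\le n$, and let $p_0$ be its immersive point. There are $n-k+2\ge2$ unused indices. Choose two of them, $i$ and~$i'$, and put in slot $k$ the function
\[
\max(s,0)\,\lambda_i+\max(-s,0)\,\lambda_{i'},\qquad |s|<1.
\]
For $s\neq 0$ the word has the form~\eqref{eq:word2}. Its flat contains $a_{i'}$ when $s>0$, and lies in $\{\lambda_{i'}=0\}$ when $s<0$. Shrink $O$ around $p_0$ so that $\lambda_{i'}$, taken at any point of~$O$, does not vanish at $a_{i'}$, taken at any point of~$O$. This is possible because $\lambda_{i'}(a_{i'})=1$ at~$p_0$. Opposite signs then give different flats. As in Step~3, we obtain a family of rank $k$ whose size is larger by one.

\emph{Step 5: conclusion of (i).} The final family has size
\[
\sum_{k=1}^d(n-k+2)+(n-d)=(d+1)n-\frac{d(d-1)}2=N_*.
\]
At its immersive point, the derivative of $f\circ w$ maps $\Rset^{N_*}$ injectively into a tangent space of~$Z$. Hence $N\ge N_*$.

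\emph{Step 6: proof of (ii).} The operator $J\mapsto\nabla J\cdot(A\xi+b)$ maps $\mathcal P$ to itself and annihilates constants. It maps $\mathcal I$ to itself, because $A\xi+b$ is tangent to $M$ by~(A2). So \eqref{eq:J} is well defined on $\mathcal P/(\mathcal I\oplus\Rset)$, which has dimension $n(n+3)/2-\nu$, and so is the set of minimizers in~\eqref{eq:xhat}. The equation is affine in $J$ and polynomial in $(C,y)$. Its solution is the class of the polynomial $J_t$ given by
\[
J_t(X_t(\xi))=\int_0^t\bigl(C(\tau)X_\tau(\xi)-y(\tau)\bigr)^2d\tau.
\]
This polynomial is nonnegative and vanishes at~$x(t)$. Its minimizers on $M$ are therefore the points $X_t(\xi)$ with $\xi\in M$ compatible with the data. On an observable run the only one is~$x(t)$, for every $t\ge T$.
\end{proof}

\begin{remark}
For $A=0$ and $b=0$, the two parts together imply $\nu\le e(e+1)/2$. For irreducible algebraic varieties this is Castelnuovo's inequality, and equality characterizes the varieties of minimal degree; see~\cite{Zak,BSV}. Besides linear spaces, these are the quadric hypersurfaces, the rational normal scrolls, the Veronese surface, and cones over them. The gap between (i) and (ii) is the quadratic deficiency studied in these references.
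\end{remark}

\begin{remark}
The observer in (ii) is a constrained minimum-energy estimator in the sense of Mortensen~\cite{Mortensen}; the contribution here is its minimality. Lemma~\ref{lem:sep} is the classical cut-and-paste argument of communication complexity, applied to subspaces as in~\cite{DKS}. The idea of counting weighted chains of subspaces was suggested by Vassiliev's topological order complexes~\cite{Vassiliev}, although no result about them is used.
\end{remark}

\section{Margins and persistent excitation}\label{sec:margins}
The proof above relies on very faint measurements, and on runs whose excitation stops. We now remove each of these features in turn. The resulting bounds are smaller, but they still grow with~$n$ when $d$ is fixed. In this section observers need not be Lipschitz in the data.

We use a variant of Lebesgue's covering theorem; see~\cite{Karasev} for related statements.

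\begin{lemma}\label{lem:fiber}
Let $Q=[-1,1]^p$ with $p\ge1$, and let $G:Q^m\to Z$ be continuous, with $\dim Z<m$. Then some fiber of $G$ projects onto one of the $m$ factors~$Q$.
\end{lemma}

\begin{proof}
Suppose not. For every $z$ and every~$i$, the $i$-th projection of $G^{-1}(z)$ is compact and misses an interior point of~$Q$. By compactness, $z$ has a neighborhood $U_z$ such that the projections of $G^{-1}(U_z)$ miss the same points.

In a compact metric space of dimension less than~$m$, every open cover has a finite closed refinement made of $m$ families, each consisting of pairwise disjoint sets~\cite{Ostrand}. Apply this to the cover of $G(Q^m)$ by the~$U_z$, and let $E_i$ be the preimage of the union of the $i$-th family.

On the preimage of each member of this family, project the coordinate $a_i$ radially onto $\partial Q$ from the point it misses. This defines a continuous map $u_i:E_i\to\partial Q$, with $u_i(a)=a_i$ whenever $a_i\in\partial Q$. Extend it to $u_i:Q^m\to Q$ by Tietze's theorem. By Brouwer's theorem there is a point $a$ with $a_i=-u_i(a)$ for all~$i$. It belongs to some~$E_i$. Then $a_i\in\partial Q$, so $a_i=-a_i$, which is impossible on~$\partial Q$.
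\end{proof}

\subsection{Known margin and finite accuracy}

\begin{proposition}\label{prop:margin}
Assume (A1) and (A2), and let $1\le k\le d$. There exist $\mu,\varepsilon>0$ and a compact set $M_0\subset M$ with the following property. If an observer achieves $|\hat x(T)-x(T)|<\varepsilon$ on all runs with $x(0)\in M_0$, $|C|\le1$ and $W\ge\mu I$, then its order is at least $k(n-k+1)$.
\end{proposition}

\begin{remark}
For $k=\min(d,\lceil n/2\rceil)$ this bound exceeds $N_*/3$. It is unaffected by any excitation supplied after time~$T$.
\end{remark}

\begin{proof}
Use the words \eqref{eq:word1} with unit weights and with $q_{ij}=0$ for $1\le i<j\le k$. The remaining $k(n-k+1)$ coefficients form a vector~$q$, which we let range over the cube $|q|_\infty\le\delta/2$. Distinct values of $q$ give distinct flats~$L_q$.

Add the equations $\xi_j+c_j=0$ for $k<j\le d$, with each $c_j\in\{0,\delta/2\}$. Step~1 then provides finitely many points of~$M$, continuous in~$q$, which span~$L_q$. Let $M_0$ be the compact set swept by these points. By compactness there is $\gamma>0$ such that, whenever $q,q'$ lie on opposite faces of the cube, some $\xi\in L_q\cap M_0$ and $\xi'\in L_{q'}\cap M_0$ satisfy
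\begin{equation}\label{eq:far}
\dist(\xi,L_{q'})\ge\gamma,\qquad\dist(\xi',L_q)\ge\gamma.
\end{equation}

We complete the words in two ways. The first plays the $n$ coordinate equations of a point of $L_q\cap M_0$. The second, for $q,q',\xi,\xi'$ as in~\eqref{eq:far}, plays $n-1$ equations of the line through $\xi,\xi'$, with orthonormal gradients. All these runs are observable, and they form a compact family. After scaling the $\psi_j$, they satisfy $|C|\le1$ and $W\ge\mu I$ for some $\mu>0$. Set $\varepsilon:=\gamma/(2\|\Phi(T)^{-1}\|)$.

Take an observer with the stated accuracy. Thanks to the first completion, $z(T/2)$ is defined and continuous on the whole cube. If $N<k(n-k+1)$, Lemma~\ref{lem:fiber} with $p=1$ gives $q,q'$ on opposite faces with the same $z(T/2)$. The second completion then yields two runs with the same $\hat x(T)$, whose true states at time $T$ are at least $2\varepsilon$ apart. This is a contradiction.
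\end{proof}

\subsection{Uniform observability}
For unstable plants, even persistent excitation need not make a small observer possible. Let $\Lambda$ be a finite set of monomials in $\theta\in\Rset^d$, which contains $\theta_1,\dots,\theta_d$ and all the divisors of its members. Let $\varphi(\theta)\in\Rset^n$ list its nonconstant members, and consider
\begin{equation}\label{eq:poly}
\dot\theta=\alpha(t)\theta+\beta(t),\qquad y=C(t)\varphi(\theta),
\end{equation}
with $\alpha$ scalar. Then $x=\varphi(\theta)$ obeys \eqref{eq:plant} with $M=\varphi(\Rset^d)$. Here $\alpha,\beta$ are revealed on line like~$C$, and are further arguments of $F$ and~$H$.

Let $Q:=[-1,1]^d$. A run is \emph{$(T,\mu)$-uniformly observable} if $\alpha,\beta,C$ are smooth and bounded by~$1$, if $\theta(t)$ stays in~$Q$, and if
\begin{equation}\label{eq:UO}
\int_{t-T}^t\bigl(C\varphi(\theta')-y\bigr)^2d\tau\ge\mu\,|\theta'(t)-\theta(t)|^2
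\end{equation}
for every $t\ge T$ and every solution $\theta'$ of the same differential equation with $\theta'(t)\in Q$.

\begin{proposition}\label{prop:uniform}
There exist $T,\mu>0$, depending only on~$\Lambda$, such that every observer for which $\hat x-x\to0$ on all $(T,\mu)$-uniformly observable runs of \eqref{eq:poly} has order at least~$n$.
\end{proposition}

\begin{remark}
On these runs the observer \eqref{eq:J}, with the minimization taken over $\varphi(Q)$, is exact from time $T$ on. Its order is the number of nonconstant monomials that are products of two members of~$\Lambda$. For $d=1$ the least order thus lies between $n$ and~$2n$. For the square-free monomials it lies between $2^d-1$ and $3^d-1$, so it is exponential in the number of degrees of freedom.
\end{remark}

\begin{proof}
\emph{Step 1: the measurements.} For $a=(a_1,\dots,a_n)\in Q^n$, set
\[
P_a(\theta):=\det\bigl[\varphi(a_1)-\varphi(\theta),\dots,\varphi(a_n)-\varphi(\theta)\bigr].
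\]
This is an affine function of $\varphi(\theta)$ which vanishes at every~$a_i$. For $v\ne0$, the derivative $\nabla P_a(a_i)\cdot v$ is, up to sign, the determinant of the nonzero vector $D\varphi(a_i)v$ and the vectors $\varphi(a_j)-\varphi(a_i)$, $j\ne i$. Since $M$ lies in no hyperplane, it is a nonzero polynomial in~$a$.

We can therefore choose configurations $\bar a^1,\dots,\bar a^d$ in the interior of $Q^n$ such that the gradients $\nabla P_{\bar a^j}(\bar a^j_{i_j})$, $1\le j\le d$, are independent for every choice of the indices~$i_j$. Indeed, once the first $j-1$ configurations are fixed, take a nonzero vector $v$ orthogonal to each of the finitely many selections of their gradients. It suffices that $\bar a^j$ avoid the zeros of the corresponding polynomials.

Let $B^j_i$ be the closed cube of center $\bar a^j_i$ and half-side~$r$, and $2B_i^j$ the concentric cube of half-side~$2r$. For $r$ small these cubes lie in~$Q$. By continuity we can also ensure that every matrix with rows
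\begin{equation}\label{eq:rows}
\nabla P_{a^j}(\zeta^j),\qquad a^j\in\textstyle\prod_iB^j_i,\quad\zeta^j\in\bigcup_i2B^j_i,
\end{equation}
has its singular values bounded below by a fixed $\gamma>0$.

\emph{Step 2: the runs.} They consist of stages of equal length~$\tau_0$, with $j$ running cyclically through $1,\dots,d$. At the start of a stage, the state equals $a_i$ for some $a\in\prod_lB_l^j$ and some~$i$. The stage first plays~$P_a$: we take $\alpha=0$, $\beta=0$ and $C\varphi(\cdot)-y=\psi P_a(\cdot)$, where $\psi$ is a fixed smooth bump. These data do not depend on~$i$. Then, with $C=0$, a translation followed by a dilation realizes the map
\begin{equation}\label{eq:zoom}
\theta\mapsto4(\theta-c)/r,\qquad |c-a_i|_\infty\le r/4.
\end{equation}
Both are driven by bumps of constant sign, so the state stays in~$Q$. All the signals $\alpha,\beta,C$ are bounded by $1$ if $\psi$ is small and $\tau_0$ is large. The center $c$ can send the state to any point of~$Q$, so a run can always be continued after a measurement.

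Set $T:=(d+1)\tau_0$, and let $\Delta:=\theta'(t)-\theta(t)$ be as in~\eqref{eq:UO}, so that $|\Delta|_\infty\le2$. Consider the last $d$ complete stages before~$t$. During their measurements, $\theta'-\theta=\rho_j\Delta$ with $(r/4)^{d+1}\le\rho_j\le r/4$. The segment from $\theta$ to $\theta'$ then lies in some~$2B_i^j$, and the mean value theorem gives
\[
P_{a^j}(\theta')=\rho_j\nabla P_{a^j}(\zeta^j)\cdot\Delta
\]
with $\zeta^j$ as in~\eqref{eq:rows}. Hence all these runs satisfy \eqref{eq:UO} with $\mu=\|\psi\|_{L^2}^2\gamma^2(r/4)^{2d+2}$.

\emph{Step 3: a run on which the observer fails.} Suppose an observer of order $N<n$ converges on all these runs. We maintain the following property: at the start of stage~$k$, every point of $Q$ is reached by some sequence of stages leading to the same observer state~$z_k$. This holds for $k=0$.

Starting from~$z_k$, the observer state after playing $P_a$ is a continuous function of $a\in\prod_iB_i^j$. By Lemma~\ref{lem:fiber}, one of its fibers $E_k$ projects onto a factor $B^j_{i_k}$. All the elements of $E_k$ give the same estimate at the end of the measurement.

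Consider the two cubes of half-side $r/4$ centered at $\bar a^j_{i_k}\pm(3r/4,0,\dots,0)$. Both lie in~$B^j_{i_k}$. On one of them, say~$D_k$, the coordinate $\theta_1$ differs from its estimate by at least~$r/2$. Take its center as $c$ in~\eqref{eq:zoom}. This maps $D_k$ onto $Q$ and leads to a common state $z_{k+1}$, so the property is restored.

The preimages of the $D_k$ at time $0$ are nested nonempty compact sets. Take $\theta(0)$ in their intersection. At each stage~$k$, play an element of $E_k$ whose component $i_k$ is the current state. This run is $(T,\mu)$-uniformly observable, and its estimation error reaches $r/2$ in every stage, a contradiction.
\end{proof}

\section{Examples}\label{sec:examples}
Table~\ref{tab} gives the least order of a convergent Lipschitz observer for several constraints. It is valid for any $A,b$ satisfying (A2) and (A3), the row $C$ being arbitrary. The orders of the EKF and of the ambient Kalman filter are shown for comparison.

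\begin{table}[h]
\caption{Observer orders given by Proposition~\ref{prop:main}.}\label{tab}
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lccccc}
\hline
$M$ & $n$ & $d$ & EKF & Least order & Kalman\\
\hline
$\mathbb S^1$ & 2 & 1 & 2 & 4 & 5\\
$\mathbb S^2$ & 3 & 2 & 5 & 8 & 9\\
$\{(p,|p|^2):p\in\Rset^3\}$ & 4 & 3 & 9 & 13 & 14\\
$\Rset^2\times\mathbb S^2$ & 5 & 4 & 14 & 19 & 20\\
$\Rset^3\times\mathbb S^2$ & 6 & 5 & 20 & 26 & 27\\
$SO(3)$ & 9 & 3 & 9 & 33 or 34 & 54\\
$SO(3)\times\Rset^3$ & 12 & 6 & 27 & 69 or 70 & 90\\
$\{(\theta,\theta^2,\dots,\theta^n)\}$ & $n$ & 1 & 2 & $2n$ & $\frac{n(n+3)}2$\\
\hline
\end{tabular}
\end{table}

The first five constraints are quadric hypersurfaces, so $e=\nu=1$. On $SO(3)$, the polynomials of degree at most two are spanned by the matrix coefficients of the irreducible representations of dimensions $1$, $3$ and~$5$. They form a space of dimension~$35$, so $\nu=55-35=20$, whereas $e(e+1)/2=21$. A Euclidean factor changes neither $e$ nor~$\nu$. On the last curve, $\mathcal P$ restricts to the polynomials of degree at most $2n$ in~$\theta$, and both bounds equal~$2n$.

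For the tilt equation $\dot\eta=\Omega\eta$ of~\eqref{eq:ins}, with $\Omega$ skew-symmetric and $y=C\eta$, the minimal observer reads
\begin{align*}
\dot S&=\Omega S-S\Omega+C^\top C-\tfrac13|C|^2I,& S(0)&=0,\\
\dot\sigma&=\Omega\sigma+C^\top y,&\sigma(0)&=0,\\
\hat\eta&\in\argmin_{|\xi|=1}\bigl(\xi^\top S\xi-2\sigma^\top\xi\bigr).
\end{align*}
Its eight states are the traceless symmetric matrix $S$ and the vector~$\sigma$.

The fourth constraint is that of~\cite{MS}, whose observer has only five states. There is no conflict: it is designed for one fixed set of sensors which, on upright trajectories, keeps determining the state at every instant. If instead the sensor row is arbitrary and may be informative only for a while, the same constraint calls for nineteen states.

\section{Conclusion}
Under (A1)--(A3), a constraint of codimension $e$ can save at most $e(e+1)/2$ states of the Kalman filter, for a Lipschitz observer that must converge on every observable run. This gives the exact least order for unconstrained systems, for one quadratic constraint, and for every constraint lying on $e(e+1)/2$ independent quadrics. For other constraints we have only the two bounds of Proposition~\ref{prop:main}, which differ by one on~$SO(3)$. The exact order under a known margin, or under uniform observability, also remains to be found.

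\end{document}
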